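# Quantitative Rational Verification for Probabilistic Systems with Qualitative Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational verification asks what a multi-agent system will do when its agents play an equilibrium. For concurrent stochastic games, Gutierrez et al. (2021) asked whether an LTL property holds almost surely in some or all equilibria, and left the quantitative setting open. We make the specification quantitative, while each goal is a Boolean combination of almost-sure and non-zero LTL conditions. Games are finite, and strategies observe states, randomise independently and may use infinite memory. We prove that, when Nash equilibria exist, the supremum and infimum of the probability of an LTL property over them are rational. In doubly exponential time one can compute both and decide whether they are attained. The associated threshold problems are 2EXPTIME-complete, and the same holds for the core when goals are conjunctions. If a single player has a threshold goal, the Nash problem becomes undecidable, already for two players and a specification consisting of one threshold and one almost-sure condition.

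## 1 Introduction

In *rational verification*, a property is checked against those behaviours of a multi-agent system that arise in equilibrium. The basic questions are E-Nash, which asks whether the property holds in some Nash equilibrium, and A-Nash, which asks whether it holds in all of them.

Gutierrez, Hammond, Lin, Najib and Wooldridge (2021) posed these questions for *concurrent stochastic games* (CSGs) in which every player wants a linear temporal logic (LTL) formula to hold almost surely. Their main result states that E-Nash, A-Nash and their analogues for the core are 2EXPTIME-complete when the specification is qualitative as well. They ask whether this extends to the quantitative setting. A qualitative specification cannot say that a message arrives with probability at least 0.99 in every equilibrium, or how large the expected social welfare can be.

We answer their question in two parts. First, the *specification* can be made quantitative at no cost in complexity. It may compare the probability of an LTL formula, or a weighted sum of such probabilities, with a rational threshold, strictly or not. The players may have arbitrary Boolean combinations of almost-sure and non-zero goals. We compute the extreme values over all Nash equilibria exactly and decide whether they are attained (Theorem 1). We do the same for the core when goals are conjunctions (Theorem 3). Second, the *goals* cannot be made quantitative in addition: one threshold goal makes E-Nash undecidable (Theorem 2).

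To our knowledge, these quantitative problems were not known to be decidable. We do not use the upper bounds of Gutierrez et al., whose characterisation of equilibria fails in general (Example 1). Our proof covers the qualitative case too. Its main difficulty is that actions are unobserved and randomisation is independent, so one profile must frustrate several possible deviators along the same history.

**Structure of the paper.** Section 2 fixes the model and the tools. Section 3 treats Nash equilibria, Section 4 treats the core, and Section 5 discusses related work.

## 2 Preliminaries

**Concurrent stochastic game arenas.** An arena has a finite set $N$ of players and a finite set $\mathrm{St}$ of states labelled with propositions, one of which is the initial state $s^0$. In each state, each player has a finite non-empty set of actions. A table $\mathsf{tr}$ maps a state and an action profile to a rational distribution on successor states. *Histories* and *plays* are finite and infinite paths of states.

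A *strategy* maps histories to distributions on actions, and the players randomise independently. A *deviation* of a coalition $C$ from a profile $\sigma$ maps histories to distributions on joint actions of $C$, while the others follow $\sigma$. The empty coalition has one action and one deviation, which changes nothing.

If $x$ is a mixed action profile at a state and $a$ is a joint action of $C$, then $p_{x,a}$ is the distribution of the next state when $C$ plays $a$ and the others follow $x$. We say that $a$ *can lead to* $d$ if $p_{x,a}(d)>0$. This depends only on the support of $x$, which is a product set.

**Concurrent stochastic games.** For an LTL formula $\varphi$, the atoms $\mathsf{AS}(\varphi)$ and $\mathsf{NZ}(\varphi)$ say that $\varphi$ has probability one and positive probability, respectively. A *qualitative formula* is a Boolean combination of atoms. A CSG is an arena with a qualitative formula $\Gamma_i$, the *goal*, for each player $i$. A *reward* is a function $f=\sum_j a_j\mathbf 1[\varphi_j]$ on plays, with rational $a_j$ and LTL formulae $\varphi_j$.

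**Automata.** A *Streett condition* is a list of pairs, each consisting of a request set and a response set of states. It holds if every pair whose request set is visited infinitely often also has its response set visited infinitely often. Parity conditions are a special case.

Any Boolean function of the LTL formulae in the input has a Büchi automaton of exponential size, obtained as a union over truth assignments. It therefore has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities (Piterman 2006). Parity games are positionally determined, and those of size $n$ with $k$ colours are solvable in time $n^{O(k)}$ (Zielonka 1998).

**Tools.** We use Lévy's zero-one law and the maximal inequality for non-negative supermartingales. In a Markov decision process (MDP), every strategy is a mixture of pure strategies, and every finite mixture of strategies is equivalent to one strategy. The *value* of a set of plays is the supremum of its probability over all strategies.

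*Fact 1* (Maitra, Purves and Sudderth 1992). In a countable MDP, the value of a Borel set $X$ is the infimum of the values of its open supersets.

Taking conditional values of such a superset gives the form we need. For every history $h$ and $\varepsilon>0$ there is a $[0,1]$-valued function $e$ on the extensions of $h$ that is a supermartingale under every strategy, exceeds the value of $X$ at $h$ by at most $\varepsilon$, and equals $1$ on all long enough prefixes of each play in $X$.

*Fact 2* (Renegar 1992). Consider a system of at most $n$ polynomial equations and inequalities in at most $n$ real variables, with degrees and coefficient lengths at most $n$. Existential quantifiers over any of its variables can be eliminated in time $2^{n^{O(1)}}$.

## 3 Non-Cooperative Rational Verification

A profile $\sigma$ is a *Nash equilibrium*, written $\sigma\in\mathrm{NE}(\mathcal G)$, if for every player $i$ either $\sigma\models\Gamma_i$ or no deviation of $i$ satisfies $\Gamma_i$.

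> **E-Nash**
> *Given*: CSG $\mathcal G$, qualitative formula $\Phi$, reward $f$, rational $\theta$, and ${\bowtie}\in\{<,\le,\ge,>\}$.
> *Question*: Does some $\sigma\in\mathrm{NE}(\mathcal G)$ satisfy $\Phi$ and $\mathbb E_\sigma f\bowtie\theta$?

> **A-Nash**
> *Given*: The same input.
> *Question*: Does every $\sigma\in\mathrm{NE}(\mathcal G)$ satisfy $\Phi$ and $\mathbb E_\sigma f\bowtie\theta$?

Gutierrez et al. (2021) treat the case $\Gamma_i=\mathsf{AS}(\gamma_i)$ and $\Phi=\mathsf{AS}(\varphi)$, with no reward.

**Example 1.** A server with goal $\top$ opens a channel with probability $x$, and otherwise the game ends. If the channel is open, a client sends a message with probability $y$ and otherwise hogs the channel. The client's goal is $\mathsf{AS}(\mathbf F\,\mathit{hog})$. The equilibria are the profiles with $x<1$ or $y=0$. The probability of $\mathbf F\,\mathit{send}$ in equilibrium therefore ranges over $[0,1)$, and its supremum is not attained.

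Proposition 2 of Gutierrez et al. (2021) says that an equilibrium only moves to states in which every losing player can be punished. The equilibrium $x=\frac12$, $y=1$ refutes this, since the client cannot be punished once the channel is open.

We first attach to each history a *type*, which records the deviations that remain to be frustrated. We then give a finite game that handles plays along which this record never changes. Finally we optimise the reward in a finite MDP of types.

### 3.1 Duties and Types

A *duty* is a triple $o=(C_o,\alpha_o,\beta_o)$ of a coalition and two LTL formulae, where $\beta_o$ implies $\alpha_o$. A profile *meets* $o$ if no deviation of $C_o$ satisfies $\mathsf{AS}(\alpha_o)\wedge\mathsf{NZ}(\beta_o)$. It *blocks* $o$ if no deviation of $C_o$ satisfies $\mathsf{AS}(\alpha_o)$.

**Lemma 1.** *The condition "$\sigma\in\mathrm{NE}(\mathcal G)$ and $\sigma\models\Phi$" is a positive Boolean combination, computable in exponential time, of statements "$\sigma$ meets $o$".*

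*Proof.* Write a qualitative formula $\Psi$ as a disjunction of exponentially many terms $\mathsf{AS}(\alpha)\wedge\mathsf{NZ}(\beta_1)\wedge\dots\wedge\mathsf{NZ}(\beta_k)$ with $k\ge1$. Since deviations can be mixed, no deviation of $C$ satisfies such a term exactly when $\sigma$ meets $(C,\alpha,\alpha\wedge\beta_j)$ for some $j$. So "no deviation of $C$ satisfies $\Psi$" has the required form. For $C=\varnothing$ it says $\sigma\models\neg\Psi$. The condition in the lemma is a positive combination of such statements. ∎

Let $O$ be the set of these duties. Replace the arena by the reachable part of its product with deterministic parity automata for $\neg\alpha_o$ and $\neg\beta_o$ ($o\in O$), and for $f\ge w$ and $f\ne w$ ($w$ a value of $f$). The product has doubly exponentially many states, each with at most $|\mathrm{St}|$ successors. The listed properties become Streett conditions with exponentially many pairs, and do not depend on finite prefixes.

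A *type* is a triple $t=(v,I,J)$ of a state and two disjoint sets of duties. A profile starting in $v$ *realises* $t$ if it meets every duty in $I$ and blocks every duty in $J$. The *layer* of $t$ is $(I,J)$ and its *level* is $2|I|+|J|$.

A *move* at $t$ consists of a support $A$ and, for every successor $d$ of $v$, a type $t_d=(d,I_d,J_d)$ with $I_d\subseteq I$ and $J_d\subseteq I\cup J$. For each $o\in I\cup J$ and each action $a$ of $C_o$, we require that

- $a$ can lead to some $d$ with $o\in J_d$, or
- $a$ can lead only to states $d$ with $o\in I_d$.

Each $t_d$ has either the layer of $t$ or a lower level.

Playing a mixed profile with support $A$, followed by profiles realising the types $t_d$, realises $t$. Indeed, a deviation satisfying $\mathsf{AS}(\alpha_o)$ cannot use an action of the first kind. Actions of the second kind exist only for $o\in I$, and then give $\beta_o$ probability zero. The next lemma is a converse.

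**Lemma 2.** *Let $\sigma$ realise $t$. Its histories $h$ can be annotated with types $t(h)$ of layer $(I(h),J(h))$, starting with $t$, and with numbers $y_o(h)\in[0,1]$ that are positive exactly when $o\in J(h)$. Some histories with $o\in J(h)$ are also $o$-marked. This can be done so that:*

(a) *After $h$, the profile $\sigma$ realises $t(h)$. The support of $\sigma(h)$ and the types $t(hd)$ form a move at $t(h)$.*

(b) *If $o\in J(h)$, each action $a$ of $C_o$ can lead to an $o$-marked child or satisfies $\sum_d p_{\sigma(h),a}(d)\,y_o(hd)\ge y_o(h)$.*

(c) *A play on which $o$ eventually stays in $J$ has finitely many $o$-marks and violates $\alpha_o$. Under $\sigma$, almost every such play has $\liminf y_o>0$.*

(d) *If $o\in I(h)$, every deviation of $C_o$ from $h$ gives probability zero to the event that $\beta_o$ holds, $o$ stays in $I$, and no action is used that can lead to a child with $o\in J$.*

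*Proof.* We treat each duty $o=(C,\alpha,\beta)$ separately. Let $B$ be the set of histories after which $\sigma$ blocks $o$. For $Z\subseteq B$, let $M_Z$ be the MDP in which $C$ deviates from $\sigma$, except that every action that can lead into $Z$ is redirected to a sink violating $\alpha$. From $h\notin B$, a deviation satisfying $\mathsf{AS}(\alpha)$ never risks entering $B$. So $\alpha$ has value $1$ at such $h$ in every $M_Z$.

We claim that if $Z\ne B$, then $\alpha$ has value below $1$ in $M_Z$ at some $h\in B\setminus Z$. Otherwise it has value $1$ everywhere outside $Z$. From $h\in B\setminus Z$, follow a pure strategy of $M_Z$ that achieves $\alpha$ with probability at least $3/4$. Whenever its conditional probability of success falls below $1/2$, restart with another such strategy. No redirected action is ever played, and each attempt is abandoned with probability at most $1/2$. By Lévy's law, $\alpha$ holds almost surely in the last attempt. This contradicts $h\in B$.

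By transfinite recursion, enumerate $B$ as $(h_\gamma)$ so that $\alpha$ has value below $1$ at $h_\gamma$ in $M_{Z_\gamma}$, where $Z_\gamma=\{h_{\gamma'}:\gamma'<\gamma\}$. Fact 1 gives a function $e_\gamma$ for $\alpha$ with $e_\gamma(h_\gamma)<1$. Choose $\delta_\gamma\in(e_\gamma(h_\gamma),1)$ that is not an atom of the random variable $\limsup e_\gamma$ under $\sigma$ from $h_\gamma$.

When $o$ enters $J$ at $h_\gamma$, it begins *epoch* $\gamma$, during which $y_o=\max(\delta_\gamma-e_\gamma,0)$. A child in $Z_\gamma$ is marked and begins its own epoch. Any other child keeps $o$ in $J$ if $y_o>0$, and otherwise discards $o$ for good. A child that keeps $o$ lies in $B$, because $\alpha$ has value below $1$ there. Property (b) follows by convexity, and implies (a) for $o$. Marks decrease the ordinal $\gamma$, so each play has finitely many. In an epoch that lasts forever, $e_\gamma$ stays below $\delta_\gamma$, so $\alpha$ fails. The choice of $\delta_\gamma$ gives the rest of (c).

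Now let $o\in I(h)$. A child puts $o$ in $J$ if it lies in $B$. Otherwise it keeps $o$ in $I$ if $\sigma$ meets $o$ there, and discards $o$ if not. Suppose an action cannot lead into $B$ but can lead to a child that discards $o$. Then $C$ could play it, use the offending deviation at that child, and secure $\mathsf{AS}(\alpha)$ at the others. This contradicts $o\in I(h)$, and (a) follows.

For (d), suppose a pure strategy gives $\beta$ positive probability from $h$ in $M_B$. By Lévy's law it can reach a history $h^*$ where this probability is at least $3/4$. Follow it on the way to $h^*$, and after $h^*$ until the probability falls below $1/2$. On straying from that way, or on such a fall, the history is outside $B$, so switch to a deviation satisfying $\mathsf{AS}(\alpha)$. With positive probability there is no switch, and then $\beta$, hence $\alpha$, holds almost surely. This again contradicts $o\in I(h)$. ∎

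### 3.2 Solving One Layer

We shall solve three problems inside a layer, so we describe them in a common form.

**Definition 1.** A *stage* has disjoint finite sets $I,J$ of *tests*. Each test $o$ has a coalition $C_o$ and a Streett condition $\Omega_o$. Each state has finitely many *options*. An option consists of a support $A$, a set $D$ of successors, and a set of *live* actions of $C_o$ for each test $o$. The set $J$ may contain a distinguished test $\star$, whose coalition is empty and whose action is always live.

A *tree* from $v$ is a non-empty prefix-closed set $T$ of histories from $v$. Each $h\in T$ carries an option and a mixed profile $x(h)$ with support $A(h)$, and $hd\in T$ implies $d\in D(h)$.

A tree is an *$\varepsilon$-plan* if $hd\in T$ for all $h\in T$ and $d\in D(h)$, and there are positive functions $y_o$ on $T$ ($o\in J$) with $y_o(v)=1$ such that:

- **(P1)** $\sum_{d\in D(h)}p_{x(h),a}(d)\,y_o(hd)\ge y_o(h)$ for $o\in J$ and every live action $a$ of $o$.
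- **(P2)** $\prod_{o\in J\setminus\{\star\}}y_o\le1+\varepsilon$, and $y_\star\le1+\varepsilon$.
- **(P3)** Every infinite branch satisfies $\Omega_o$ for all $o\in J$.
- **(P4)** For $o\in I$ and $h\in T$, every deviation of $C_o$ from $h$ gives probability zero to the event that the play stays in $T$, only live actions are used, and $\Omega_o$ fails.

A tree is an *$\varepsilon$-scheme* if it satisfies (P3), satisfies (P4) at the root, and each $hd\notin T$ with $h\in T$ and $d\in D(h)$ is *charged* to a test in $J$ so that:

- **(S)** For $o\in J$, under every deviation of $C_o$ that uses only live actions, the play has positive probability of staying in $T$ or leaving through a history charged to another test. For $o=\star$ this probability is at least $1-\varepsilon$.

Conditions on $\star$ are ignored when it is absent. We shall extract plans from profiles and build profiles from schemes.

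**Proposition 1.** *Given a stage with exponentially many tests and Streett pairs and doubly exponentially many options, one can compute in doubly exponential time a set $\mathrm{Win}$ of states such that:*

(i) *every state in $\mathrm{Win}$ has an $\varepsilon$-scheme for every $\varepsilon>0$;*

(ii) *every state that has an $\varepsilon$-plan for every $\varepsilon>0$ is in $\mathrm{Win}$.*

We obtain $\mathrm{Win}$ from a parity game between Eve and Adam. Eve may buy even colours on some successors, and pays by accepting odd colours on others or by winning bets.

**The game.** Collect the Streett pairs of all tests, each *owned* by its test. Let $m\ge1$ be their number, adding a dummy pair if needed, and put $H=2m+2$. A position consists of a state and an arrangement of the pairs in places $1,\dots,m$.

Eve chooses an option and a *bid* $c(d)\in\{1,\dots,H,\mathsf{quit}\}$ for each $d\in D$. The bids must be *feasible*, as defined below. Adam chooses $d\in D$ with $c(d)\ne\mathsf{quit}$, and a set $R\subseteq I$. A player who cannot move loses.

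A pair is *requested* if $d$ is in its request set. It is *served* if $d$ is in its response set or its owner is in $R$. The *priority* of the round is the greatest of $2$, the numbers $2i+1$ for requested places $i$, and the numbers $2i+2$ for served places $i$. The game moves to $d$. Served pairs go to the lowest places, and the others keep their order. The *colour* of the round is the maximum of $c(d)$ and the priority. Eve wins if the greatest colour seen infinitely often is even.

The pairs that are served finitely often end up in fixed places above all others. Hence, if the greatest priority seen infinitely often is even, every pair requested infinitely often is served infinitely often. If it is $2i+1$, place $i$ eventually holds a fixed pair that is requested infinitely often and served finitely often.

**Feasibility.** Given positive reals $z_1,\dots,z_{H+1}$, define prices
$$u(c)=z_{c-1}\ \ (c\text{ even}),\qquad u(c)=-z_{c+1}\ \ (c\text{ odd}),\qquad u(\mathsf{quit})=z_{H+1},$$
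and put $g(b)=b-b^2$. The following system has as unknowns a mixed profile $x$ with support $A$, numbers $r_o(d)\ge0$ for $o\in J$ and $d\in D$, and *bets* $b_i(d)\in[-\frac12,\frac12]$ for all places $i$ and successors $d$.

- **(F1)** $\sum_{d\in D}p_{x,a}(d)\,r_o(d)\ge1$ for $o\in J$ and every live $a$, and $r_\star\le1+z_H$.
- **(F2)** If the pair in place $i$ is owned by $o\in I$, then $\sum_dp_{x,a}(d)\,b_i(d)\le0$ for every live action $a$ of $o$. Otherwise $b_i=0$.
- **(F3)** $\prod_{o\in J}r_o(d)\le1-u(c(d))+\sum_iz_{2i+2}\,g(b_i(d))$ for all $d\in D$.

Call $z$ *separated* if $z_{H+1}\le\zeta_0$ and $z_j\le z_{j+1}^\kappa$ for all $j\le H$. Eliminate the unknowns from each of the finitely many systems. Take $\kappa\ge2$ larger than the degrees of all resulting polynomials in $z$, and take $\zeta_0\le\frac12$ small. On separated vectors, each non-zero polynomial then has the sign of its term with lexicographically least exponent vector, since every other monomial is at most $\zeta_0$ times as large. So solvability is the same for all separated $z$. The bids are *feasible* if the system is solvable for these $z$.

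Each system has exponential size, so Fact 2 decides feasibility in doubly exponential time. The game has doubly exponential size and exponentially many colours, so it is solved within the same bound. Let $\mathrm{Win}$ be the set of states from which Eve wins, for a fixed initial arrangement.

**Choosing the prices.** Both parts of the proof vary $z$ along a play by the same rule. Consider a finite graph whose edges have a bid and a priority, with their maximum as colour. Call one parity *good*, and assume that the greatest colour on every cycle is good. Group the range of colours into *blocks* $\{k,k+1\}$ with $k+1$ good. An edge with bid $k+1$ *costs* $z_k$, and an edge with bid $k$ *earns* $z_{k+1}$.

For a vertex, let $\rho_k$ be the greatest number of edges of colour $k$ on a path from it whose colours are at most $k$. This rank is bounded by the number of vertices. It does not increase along edges of colour below $k$, and it decreases along edges of colour $k$.

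A *slot* is a triple $(k,j,s)$, where $\{k,k+1\}$ is a block, $j$ is a possible rank and $s\in\{0,1\}$. Order slots by increasing $k$, then decreasing $j$, then increasing $s$. At the current vertex, $z_{k+s}$ is the value of the slot $(k,\rho_k,s)$.

A step *strikes* the slot from which it earns, every slot whose $k$ is less than the step's priority, and every slot below these. A slot struck by $\nu$ earlier steps has value $2^{-\nu}\xi^\kappa$, where $\xi$ is the current value of the next higher slot. For the top slot, $\xi$ is a fixed *seed* $\xi_0\le\frac12$.

Thus $z_j\le z_{j+1}^\kappa$ at all times. The initial values of the slots sum to at most $2\xi_0^2$, and a slot struck $\nu$ times has at most $2^{-\nu}$ times its initial value.

**Lemma 3.** *Every path earns at most $4\xi_0^2$ in total. If an infinite path has finite total cost, then its greatest priority $k^*$ seen infinitely often is good, and $z_j$ is eventually constant for every $j>k^*$.*

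*Proof.* The first claim holds because each earning strikes its slot.

The greatest colour seen infinitely often is good, say $k+1$. Eventually no slot of a higher block is struck and the higher ranks are constant. So $z_j$ is eventually constant for $j>k+1$. It remains to show that $k+1$ occurs infinitely often as a priority.

Suppose not, and let $j$ be the least value of $\rho_k$ seen infinitely often. Late in the path, $\rho_k\ge j$, so no edge of colour $k$ leaves a vertex of rank $j$. Hence the slot $(k,j,0)$ is no longer struck, and its value is constant. After each late visit to rank $j$, the rank stays $j$ until the next edge of colour at least $k$. That edge has bid $k+1$ and costs this constant. The total cost is therefore infinite. ∎

*Proof of Proposition 1(i).* Fix a positional winning strategy of Eve. Apply the rule to the graph of rounds consistent with it, with even parity good and a small seed $\zeta$, and put $z_{H+1}=\zeta$. We build $T$ while simulating a play of the parity game along each branch.

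At $h\in T$, take Eve's option and bids, and a solution $x,r,b$ for the current $z$. Starting from $y_o=1$, put $y_o(hd)=y_o(h)r_o(d)$ for $d\in D$. Give $\star$ the threshold $1-\zeta/2$, and every other test in $J$ the threshold $1-\zeta^2$. If some $y_o(hd)$ is below its threshold, charge $hd$ to such an $o$. Otherwise put $hd$ in $T$.

We choose Adam's set $R$ as follows. Consider a slot that supplies $z_{2i+2}$. Its *$\nu$-th period* consists of the steps before which it has been struck exactly $\nu$ times. During a period its value is constant. So is the pair in place $i$, because serving a place $\ge i$ strikes the slot. The *balance* of the period is the sum of $g(b_i(d))$ over its steps that use the slot. When a step lifts the balance above $\nu$, put the owner of the pair in $R$ at that step. This ends the period, so the balance never exceeds $\nu+1$.

As $\sum_\nu2^{-\nu}(\nu+1)=4$, the bet terms in (F3) sum to at most $8\zeta^2$ along any history. By (F3), Lemma 3 and $1+s\le e^s$,
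$$\prod_{o\in J}y_o(hd)\le\exp\bigl(12\zeta^2-\text{total cost along }hd\bigr),\tag{1}$$
where $\mathsf{quit}$ costs $\zeta$. For small $\zeta$, the number $\exp(12\zeta^2-\zeta)$ is below the product of the thresholds. A child with bid $\mathsf{quit}$ is therefore never in $T$, and the simulation is well defined.

By (1), every infinite branch has finite cost. By Lemma 3, every pair requested infinitely often on it is served infinitely often. This proves (P3), since tests in $J$ never belong to $R$.

For (P4), let $C_o$ deviate, where $o\in I$. We have $e^{g(b)}\le1+b$ for $b\ge-\frac12$. By (F2), in a period whose pair is owned by $o$, the exponential of the balance is a supermartingale as long as only live actions are used. The $\nu$-th period of a slot thus puts $o$ in $R$ in this way with probability at most $e^{-\nu}$. By the Borel–Cantelli lemma this happens finitely often almost surely, and then $\Omega_o$ holds on an infinite branch.

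For (S), inequality (1) and the thresholds bound every $y_o$ on $T$. Stop $y_o$ on leaving $T$, with value $0$ at successors outside $D$. By (F1), it is a submartingale under live actions. If (S) failed for $o$, it would be a bounded submartingale that starts at $1$ and almost surely ends below its threshold, which is impossible. Finally, (1), the thresholds and $r_\star\le1+\zeta^2$ bound the stopped $y_\star$ by $1+O(\zeta^2)$. It therefore ends below $1-\zeta/2$ with probability $O(\zeta)$, which is at most $\varepsilon$ for small $\zeta$. ∎

*Proof of Proposition 1(ii).* Call a state *planned* if it has an $\varepsilon$-plan for every $\varepsilon$. As there are finitely many states, there is $\varepsilon_0>0$ such that every state with an $\varepsilon_0$-plan is planned. Suppose that Adam wins from a position with a planned state, and fix a positional strategy that wins on his whole winning region.

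*Adam's graph.* In order of increasing price, the bids are
$$H-1,\ H-3,\ \dots,\ 1,\ 2,\ 4,\ \dots,\ H,\ \mathsf{quit}.$$
Fix a position won by Adam and an option. A bid is *accepted at $d$* if Adam answers with $d$ to some feasible bids that place it on $d$. Let $c^*(d)$ be the cheapest bid not accepted at $d$. It exists because $\mathsf{quit}$ is never accepted. The bids $c^*$ are infeasible, since otherwise Adam would have to answer them.

If $c^*(d)\ne H-1$, the next cheaper bid is accepted at $d$. Make one corresponding round an edge of a graph, recording bid $1$ as $0$, which changes no colour. Every cycle of this graph has an odd greatest colour. Take odd parity as good. Then an edge with $c^*(d)$ even earns $u(c^*(d))$, and an edge with $c^*(d)$ odd costs $-u(c^*(d))$. An edge with $c^*(d)=\mathsf{quit}$ has colour $H$.

Among Adam's winning positions with a planned state, start from one that minimises $\rho_H$. Take $\zeta$ small, and put $z_{H+1}=\zeta$ and $z_H=\eta=\zeta^\kappa$. Choose the remaining $z_j$ by the rule, with seed $\eta$, on the edges of colour below $H$. Take an $\varepsilon$-plan $T$ with $\varepsilon=\eta^2/m$.

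We construct a branch $h_0,h_1,\dots$ of $T$ together with a path of such edges. Put $Y_n=\prod_{o\in J}y_o(h_n)$, so that $Y_n\le1+3\eta^2\le2$. We maintain
$$Y_n\ge1-9\eta^2+\tfrac12(\text{total cost so far}).\tag{2}$$

*One step.* At $h=h_n$, use the option and mixed profile of the plan, and $r_o(d)=y_o(hd)/y_o(h)$. By (2) and (P2), $r_\star\le(1+\eta^2)^2/(1-9\eta^2)\le1+\eta$. Together with (P1), this gives (F1).

The bets for a place $i$ whose pair is owned by $o\in I$ are made in *runs*. Consider the MDP in which $C_o$ deviates, and in which non-live actions and exits from $T$ lead to a sink. By (P4), the infinite branches violating $\Omega_o$ have value zero. A run starting at time $n$ takes a function $e$ for this set from Fact 1, with $e(h_n)\le\varepsilon2^{-n}$, and sets $e=0$ outside $T$. The run ends when $e$ reaches $1$, or when $z_{2i+2}$ or the pair in place $i$ changes. During the run, bet
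$$b_i(d)=\frac{\Delta}{8Y_n},\qquad\text{where }\ \Delta=\frac{e(hd)-e(h)}{1+e(h)}\in[-\tfrac12,1].$$
These bets satisfy (F2). Since $Y_n\ge\frac12$ and $\log(1+\Delta)\le\Delta-\Delta^2/4$ on this interval,
$$Y_n\,g(b_i(d))\ge\tfrac18\log\frac{1+e(hd)}{1+e(h)}.\tag{3}$$
As $c^*$ is infeasible, (F3) fails at some $d\in D$. Put $h_{n+1}=hd$. Multiplying the failed inequality by $Y_n$ gives
$$Y_{n+1}-Y_n>-Y_n\,u(c^*(d))+\sum_iz_{2i+2}\,Y_n\,g(b_i(d)).\tag{4}$$

*The construction continues.* Sum (4) over all steps so far. By (3), a run starting at time $n'$ contributes at least $-\varepsilon2^{-n'}/8$, so all bets together contribute at least $-\eta^2$. Earnings contribute at least $-8\eta^2$ by Lemma 3.

If $c^*(d)=H-1$, we obtain $Y_{n+1}\ge1-9\eta^2+\eta/2>1+3\eta^2$, which is impossible. So the step follows an edge of the graph.

If this edge has colour $H$, then $Y_{n+1}\ge1-9\eta^2-2\zeta$. By (P2), both $y_\star$ and $\prod_{o\ne\star}y_o$ are then $1-O(\zeta)$ or more at $h_{n+1}$. After rescaling the $y_o$, the subtree at $h_{n+1}$ is an $\varepsilon_0$-plan. We have reached a winning position with a planned state and smaller $\rho_H$, a contradiction. So the edge has colour below $H$, and (2) is preserved.

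*The contradiction.* By (2), the infinite path has finite cost. By Lemma 3, its greatest priority seen infinitely often is some $2i+1$, and $z_{2i+2}$ is eventually constant. The pair that settles in place $i$ is violated by the branch, so its owner lies in $I$ by (P3). Every late run for place $i$ therefore ends with $e=1$, and by (3) contributes at least $z_{2i+2}/16$. Summing (4) gives $Y_n\to\infty$, contradicting $Y_n\le2$. ∎

### 3.3 Values of Types

The *basic stage* of a layer $(I,J)$ has the duties as tests, with $\Omega_o=\neg\beta_o$ for $o\in I$ and $\Omega_o=\neg\alpha_o$ for $o\in J$. An option at $v$ is given by a move at $(v,I,J)$ and a set $D$ such that $t_d=(d,I,J)$ for all $d\in D$. An action of $C_o$ is live unless it can lead to some $d\notin D$ with $o\in J_d$. For $d\in D$, write $t_d-o$ for $(d,I,J\setminus\{o\})$.

We shall restrict the options and sometimes add a test. The next lemma is unaffected by this.

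**Lemma 4.** *Extend a scheme from $v$ to a profile as follows. At an exit $d\notin D$, continue with a profile realising $t_d$. At a history $hd$ charged to $o$, continue with one realising $t_d-o$, where $t_d-\star=t_d$. The resulting profile realises $(v,I,J)$.*

*Proof.* Let a deviation of $C_o$ satisfy $\mathsf{AS}(\alpha_o)$. It almost surely avoids the continuations that block $o$, so it uses only live actions. If $o\in J$, it also avoids the histories charged to other tests. By (S) it stays in the tree with positive probability, contradicting (P3). If $o\in I$, every continuation it reaches meets $o$, by the definition of a move. With (P4), this gives $\beta_o$ probability zero. ∎

**Lemma 5.** *Let $X$ be a non-empty set of histories of an annotated profile, all of layer $(I,J)$. Give each $h\in X$ its move and $D(h)=\{d:hd\in X\}$. For every $\varepsilon$ there is $h_0\in X$ whose extensions that stay in $X$ form an $\varepsilon$-plan of the basic stage.*

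*Proof.* Some $h_1\in X$ has no marked proper extension in $X$. Otherwise a play of constant layer would have infinitely many marks, contrary to Lemma 2(c). On the extensions of $h_1$ that stay in $X$, marked children lie outside $D$. A live action of $o\in J$ therefore avoids $o$-marks, and its successors outside $D$ have $y_o=0$. So Lemma 2(b), (c) and (d) give (P1), (P3) and (P4). Choose $h_0$ in this tree so that $\prod_{o\in J}y_o(h_0)$ is within a factor $1+\varepsilon$ of its supremum on the tree, and rescale. ∎

The three computations below follow one pattern. We start from the empty set of types. For each layer, we allow certain options that depend on the current set, and add $(v,I,J)$ for every $v\in\mathrm{Win}$. We repeat until nothing changes. There are doubly exponentially many types, so this takes doubly exponential time.

To prove that no type is missed, it suffices to find, in one layer and for every $\varepsilon$, an $\varepsilon$-plan with allowed options whose root has a type outside the final set. One state then serves for all $\varepsilon$, and Proposition 1(ii) shows that its type would have been added.

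**Lemma 6.** *The realisable types are computable in doubly exponential time.*

*Proof.* With current set $\mathcal K$, allow the options such that $t_d\in\mathcal K$ for $d\notin D$, and $t_d-o\in\mathcal K$ for $d\in D$ and $o\in J$. By Lemma 4, only realisable types are added.

Suppose that a realisable type is missed, and take one of least level. Annotate a profile realising it, and let $X$ be the set of histories whose type is not in $\mathcal K$. By minimality, they all have the same layer $(I,J)$, and removing a duty from their types gives types in $\mathcal K$. The plans of Lemma 5 thus use allowed options, a contradiction. ∎

Let $\mathcal M$ be the finite MDP whose states are the realisable types. An action at $t=(v,I,J)$ is a move in which all $t_d$ are realisable, together with an action profile $a\in A$. It leads to $t_d$ with probability $\mathsf{tr}(v,a)(d)$. Under an annotated profile, the types evolve as a run of $\mathcal M$ under a randomised strategy.

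Let $V(t)$ be the supremum of $\mathbb E_\sigma f$ over the profiles realising $t$. Mixed profiles with support $A$ approximate every $a\in A$. Hence, for every action of $\mathcal M$,
$$V(t)\ge\sum_d\mathsf{tr}(v,a)(d)\,V(t_d).\tag{5}$$

For a value $w$ of $f$, call $t$ a *$w$-limit* type if profiles realising $t$ can make $\Pr(f<w)$ arbitrarily small. As there are finitely many types and values, there is $\delta\in(0,\frac12)$ such that every type realised with $\Pr(f<w)<\delta$ is a $w$-limit type.

**Lemma 7.** *The $w$-limit types are computable in doubly exponential time.*

*Proof.* Add to the basic stage the test $\star$ with condition $f\ge w$. With current set $\mathcal L$, allow the options in which all $t_d$ are realisable and $t_d-o\in\mathcal L$ for $d\in D$ and all duties $o\in J$. In each round, also add the types from which the maximal probability of reaching $\mathcal L$ in $\mathcal M$ is $1$.

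The latter additions are correct by (5), applied to the reward $\mathbf 1[f\ge w]$. For the former, extend an $\varepsilon$-scheme as in Lemma 4, using continuations with $\Pr(f<w)\le\varepsilon$ at the histories charged to duties. By (S) and (P3) for $\star$, the result has $\Pr(f<w)\le2\varepsilon$.

Suppose that a $w$-limit type $t$ is missed, and take one of least level, with layer $(I,J)$. The maximal probability of reaching $\mathcal L$ from $t$ is $1-\gamma$ for some $\gamma>0$. Annotate a profile $\sigma$ that realises $t$ with $\Pr(f<w)<\gamma\delta/2$. By the maximal inequality, the conditional probability of $f<w$ stays below $\delta$ forever with probability at least $1-\gamma/2$.

With positive probability, therefore, the play avoids $\mathcal L$, has only $w$-limit types, and (by Lévy's law) satisfies $f\ge w$. By minimality, such a play stays in layer $(I,J)$. By Lemma 2(c) and inner regularity, there is a closed set $G$ of such plays, of positive probability, on which no mark occurs after a fixed time $n_0$ and all $y_o$ with $o\in J$ have a common positive lower bound.

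Let $q(h)$ be the probability of $G$ when $\sigma$ is played after $h$. For $\lambda\in(0,1)$, put
$$F(\lambda)=\sup\Bigl\{\prod_{o\in J}y_o(h):\ |h|>n_0,\ q(h)>1-\lambda\Bigr\}.$$
Since $q\to1$ along almost every play of $G$, the limit $F_0=\lim_{\lambda\downarrow0}F(\lambda)$ is positive. Given $\varepsilon$, choose $\lambda$ with $F(\lambda)\le\sqrt{1+\varepsilon}\,F_0$. Put $y_\star=\max(q-1+\lambda,0)$, which is at most $\lambda$. Choose $h_0$ with
$$|h_0|>n_0,\qquad y_\star(h_0)\ge\frac{\lambda}{1+\varepsilon},\qquad\prod_{o\in J}y_o(h_0)\ge\frac{F_0}{\sqrt{1+\varepsilon}}.$$

Let $T$ consist of the extensions of $h_0$ along which $y_\star$ stays positive, with their moves and $D(h)=\{d:hd\in T\}$. Each is a prefix of a play in $G$. So it is unmarked and has a $w$-limit type of layer $(I,J)$ outside $\mathcal L$. By minimality, the options are allowed. As $G$ is closed, the infinite branches of $T$ lie in $G$.

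Conditions (P1), (P3) and (P4) hold for the duties as in Lemma 5. For $\star$, (P1) holds by convexity and (P3) by the choice of $G$. After rescaling, the choice of $h_0$ gives (P2). So $T$ is an $\varepsilon$-plan, a contradiction. ∎

For a realisable type $t$, let $L(t)$ be the greatest $w$ such that $t$ is a $w$-limit type.

**Proposition 2.** *$V$ is the least function that satisfies $V\ge L$ and the inequalities (5). In particular, it is rational and computable in doubly exponential time.*

*Proof.* We have seen that $V$ satisfies (5), and clearly $V\ge L$. Let $U$ be any solution, and let an annotated profile $\sigma$ realise $t$. Along the prefixes $h_n$ of the play, $U(t(h_n))$ is a bounded supermartingale. By Lévy's law and the choice of $\delta$, almost surely $L(t(h_n))\ge f$ for all large $n$. Hence $\mathbb E_\sigma f\le U(t)$, and so $V\le U$. The least solution is found by a linear program of doubly exponential size that minimises $\sum_tU(t)$. ∎

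Call $t$ *attained* if some profile realises it with $\mathbb E f=V(t)$.

**Lemma 8.** *The attained types are computable in doubly exponential time.*

*Proof.* Add to the tests $I$ of the basic stage a test $\diamond$ with empty coalition, whose action is always live. Its condition is that the play infinitely often visits a state $v$ with $V(v,I,J)\le f$. This is a Streett condition: for every value $w$, take the pairs for $f\ne w$ and add the states with $V(v,I,J)\le w$ to their response sets.

With current set $\mathcal A$, allow the options in which all $t_d$ are realisable and:

1. (5) is an equality for every $a\in A$;
2. $t_d\in\mathcal A$ whenever $d\notin D$ has positive probability under some $a\in A$;
3. for $d\in D$ and $o\in J$, either $t_d-o\in\mathcal A$ or $V(t_d-o)>V(t_d)$.

By 2 and 3, a scheme can be extended as in Lemma 4 so that every exit $d$ reached with positive probability has expected reward at least $V(t_d)$. By 1, the value of the current type, stopped at the exit, is a martingale. By (P4) for $\diamond$, its limit is almost surely at most $f$ on the plays that stay in the tree. So only attained types are added.

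Suppose that an attained type is missed. Take one of least level, and annotate a profile that attains it. The supermartingale $V(t(h_n))$ dominates the martingale $\mathbb E(f\mid h_n)$ and starts at the same value, so the two coincide. Thus every history of positive probability has an attained type, and its move satisfies 1. Moreover $V(t(h_n))\to f$ almost surely, and since $V$ takes finitely many values, it eventually equals $f$.

Let $X$ be the set of histories of positive probability whose type is not in $\mathcal A$. By minimality they share a layer, and the options of Lemma 5 satisfy 2 and 3. Its plans also satisfy (P4) for $\diamond$. This is a contradiction. ∎

### 3.4 E-Nash and A-Nash

Replacing $f$ and $\theta$ by their negatives if necessary, we may assume that $\bowtie$ is $>$ or $\ge$.

> **Algorithm 1: E-Nash**
> 1. Build the duties $O$ and the product arena, with initial state $v^0$.
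> 2. Compute the realisable types, the functions $L$ and $V$, and the attained types.
> 3. **For** each $I\subseteq O$ that satisfies the combination of Lemma 1 and makes $t=(v^0,I,\varnothing)$ realisable:
>    **if** $V(t)>\theta$, or $\bowtie$ is $\ge$ and $t$ is attained with $V(t)=\theta$, **return** "yes".
> 4. **Return** "no".

**Theorem 1.** *For CSGs with qualitative goals, E-Nash and A-Nash with a reward threshold are 2EXPTIME-complete. In doubly exponential time one can also decide whether some Nash equilibrium satisfies $\Phi$. If so, the supremum and infimum of $\mathbb E_\sigma f$ over these equilibria are rational, and within the same bound one can compute them and decide whether each is attained.*

*Proof.* By Lemma 1, the equilibria satisfying $\Phi$ are exactly the profiles that realise a type considered in line 3. Their supremum is the greatest $V(t)$ among these types, and it is attained exactly when a maximising type is attained. Lemmas 6–8 and Proposition 2 give the time bound. The infimum is obtained from $-f$.

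A-Nash fails exactly when some equilibrium satisfies $\neg\Phi$ or some equilibrium violates the comparison. Both are instances of E-Nash.

For hardness, deciding whether some strategy in an MDP gives an LTL formula $\varphi$ positive probability is 2EXPTIME-complete (Courcoubetis and Yannakakis 1995). View the MDP as a one-player game with goal $\top$, as Gutierrez et al. do. This question is E-Nash for $\Pr(\varphi)>0$, and its complement is A-Nash for $\Pr(\varphi)\le0$. ∎

### 3.5 Threshold Goals

We now let a goal have the form $\Pr(\gamma)>\theta$, with the same definition of equilibrium. The idea of storing counters in a payoff and checking them in side branches comes from Ummels and Wojtczak (2011) and Bouyer, Markey and Stan (2014).

**Theorem 2.** *It is undecidable whether a two-player arena, with goals $\Pr(\mathbf F\,\mathit{win})>\frac{25}{32}$ and $\top$, has a Nash equilibrium that satisfies $\mathsf{AS}(\mathbf G\neg\mathit{bad})$ and $\Pr(\mathbf F\,\mathit{win})\ge\frac9{32}$.*

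*Proof.* We reduce from non-halting of a deterministic machine with two counters $n_2,n_3$, both initially zero. Only sinks carry the labels $\mathit{win}$ and $\mathit{bad}$. Write the probability of winning after $h$ as $\frac12+\omega(h)$, and put $\omega_0=\frac1{16}$. The counters will be stored as $\omega=\omega_02^{-n_2}3^{-n_3}$. Each gadget below is a fresh state.

- In a *choice* among several states, both players name one. The game moves there if they agree, and to a losing bad sink otherwise.
- In $\mathrm{Split}(q,B,B')$, where $0<q<4$, player 1 picks $s\in\{-1,0,1\}$. The game moves to $B$ with probability $\frac14+\frac{s(4-q)}{16}$ and to $B'$ with probability $\frac14-\frac{sq}{16}$. Otherwise a fair coin selects a winning or losing sink, which is bad if $s\ne0$.
- $\mathrm{Scale}(q,B)$ is $\mathrm{Split}(q,B,B')$, where in $B'$ player 2 selects a winning or losing sink.
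- $\mathrm{Copy}(B,B')$ is $\mathrm{Split}(2,\mathrm{Scale}(\frac12,B),\mathrm{Scale}(\frac12,B'))$.
- For $S\subseteq\{2,3\}$, $\mathrm{Test}_S$ is a choice among the states $\mathrm{Scale}(q,\mathrm{Test}_S)$ for $q\in S$ and a lottery that wins with probability $\frac12+\omega_0$.

An increment of $n_q$ with next instruction $B$ becomes $\mathrm{Scale}(1/q,B)$. The instruction "if $n_q=0$ go to $B$, else decrement and go to $B'$" becomes a choice between
$$\mathrm{Copy}(\mathrm{Test}_{\{2,3\}\setminus\{q\}},B)\quad\text{and}\quad\mathrm{Scale}(q,\mathrm{Copy}(\mathrm{Test}_{\{2,3\}},B')).$$
The halting instruction is a bad sink.

Call a profile *faithful* if it avoids $\mathit{bad}$ almost surely, starts with $\omega=\omega_0$, and leaves player 1 unable to increase the probability of winning. We claim that one exists exactly when the machine does not halt.

In a faithful profile, at every history of positive probability, choices are deterministic and $s=0$. Changing $s$ at a split changes the probability of winning by $s\bigl((4-q)\omega(hB)-q\,\omega(hB')\bigr)/16$, which must be zero. Since $\omega(h)=(\omega(hB)+\omega(hB'))/4$, we get
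$$\omega(hB)=q\,\omega(h),\qquad\omega(hB')=(4-q)\,\omega(h).$$
So Scale multiplies $\omega$ by $q$, and Copy passes it to both targets. If $\mathrm{Test}_S$ is entered with $\omega>0$, it cannot loop forever, because $\omega\le\frac12$. Hence $\omega_0/\omega$ is a product of elements of $S$. Every conditional is therefore resolved correctly, and the profile follows the run of the machine, which cannot halt.

Conversely, if the run is infinite, make the correct choices and assign $\omega$ by these equations. The values required of player 2 lie in $[0,7\omega_0]$, so player 2 can produce them. Every cycle contains a split, and every split ends the game with probability at least $\frac14$. With the true values at the sinks, the assigned values form a martingale under the profile and a supermartingale under every deviation of player 1. The profile is thus faithful.

Finally, add an initial state in which player 1 is honest or cheats. In either case the arena above is entered with probability $\frac12$. Otherwise honesty leads to a losing sink, and cheating to a winning bad sink. Under the specification, player 1 is honest, misses the goal, and wins with probability at least $\frac9{16}$ inside the arena. No deviation exceeds $\frac{25}{32}$ exactly when no strategy exceeds $\frac9{16}$ inside the arena. So the required equilibria correspond to the faithful profiles. ∎

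## 4 Cooperative Rational Verification

We use the core of Gutierrez, Kraus and Wooldridge (2019), as adapted to CSGs by Gutierrez et al. (2021). A non-empty coalition is *winning* if its members have strategies that satisfy all their goals against all strategies of the others. A profile is in the *core* if every winning coalition has a member whose goal the profile satisfies.

> **E-Core** (respectively **A-Core**)
> *Given*: The input of E-Nash.
> *Question*: Does some (respectively every) $\sigma$ in the core satisfy $\Phi$ and $\mathbb E_\sigma f\bowtie\theta$?

The members of a coalition randomise independently, so they cannot be merged into one player. Duties avoid the need to do so.

**Theorem 3.** *If every goal is a conjunction of $\mathsf{AS}$ and $\mathsf{NZ}$ atoms, then E-Core and A-Core are 2EXPTIME-complete, and the other conclusions of Theorem 1 hold for the core.*

*Proof.* A coalition $C$ guarantees $\mathsf{AS}(\gamma)$ exactly when its strategies meet the duty $(N\setminus C,\top,\neg\gamma)$. It guarantees $\mathsf{NZ}(\gamma)$ exactly when they meet $(N\setminus C,\neg\gamma,\neg\gamma)$. Duties let the opponents randomise jointly, but this makes no difference here: if a deviation satisfies $\mathsf{NZ}(\neg\gamma)$ or $\mathsf{AS}(\neg\gamma)$, then so does a pure one. Lemma 6 therefore finds all winning coalitions in doubly exponential time.

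The core is the set of profiles satisfying $\bigwedge_{C\text{ winning}}\bigvee_{i\in C}\Gamma_i$. The conjunction of this formula with $\Phi$ uses only atoms of the input. The proof of Lemma 1 expresses it by exponentially many duties of the empty coalition, and Algorithm 1 applies. In a one-player game with goal $\top$, every profile is in the core, so hardness follows as in Theorem 1. ∎

## 5 Discussion and Related Work

**Special Cases.** With a trivial threshold, Theorems 1 and 3 give the bounds for E-Nash, A-Nash, E-Core and A-Core stated by Gutierrez et al. (2021). For goals $\mathsf{AS}(\gamma_i)$, the reward $\sum_i\mathbf 1[\gamma_i]$ gives the extreme values of expected social welfare in equilibrium.

That paper takes the probabilities in strategies to be rational, which does not affect our results. Round a profile while keeping its supports, with relative errors that are summable over time. Under every deviation, the old and new measures have bounded densities with respect to each other. The realised types are thus unchanged, and $\mathbb E f$ changes arbitrarily little. An optimal profile remains optimal, since equality in (5) and the almost-sure convergence of $V$ to $f$ are both preserved.

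**On Rational Verification.** When players maximise expected payoffs, constrained equilibrium existence is undecidable (Ummels and Wojtczak 2011; Bouyer, Markey and Stan 2014). Hyland et al. (2024) study such preferences for LTL goals, and also obtain undecidability for general strategies. Theorem 2 is a variant of these results for a single win-or-lose threshold goal.

The closest positive results are due to Brice, Henzinger and Thejaswini (2025; 2026). They prove NP-completeness for equilibria of extremely optimistic or pessimistic players with terminal rewards, in turn-based games and in concurrent stopping games with observed actions. They also approximate constrained Nash equilibria in stopping games. Theorem 1 allows arbitrary LTL formulae, has no stopping assumption, and gives exact expected values. Our sets of duties are related to their anchored players and to the suspects of Bouyer et al. (2015).

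**Verification of Probabilistic Systems.** Graf, Lin and Majumdar (2026) study Boolean combinations of qualitative reachability and safety objectives in turn-based zero-sum games. Brice et al. (2026) solve limit-sure reachability and safety for teams that randomise independently. Berthon, Randour and Raskin (2017) combine a probability threshold with a sure parity constraint in MDPs. As is usual for MDPs, our Proposition 2 reduces optimisation to reaching qualitatively good states. The work here lies in finding those states under equilibrium constraints.

Several ideas in Section 3.2 are borrowed. Replacing probability by a game of announced values follows Martin (1998). Nested orders of magnitude for concurrent parity games come from de Alfaro and Henzinger (2000). The ranks $\rho_k$ are progress measures (Jurdziński 2000), and the arrangement of pairs is an index appearance record (Buhrke, Lescow and Vöge 1996). The bets are martingale tests in the sense of Ville. They play the role of the statistical tests used for multiple-environment MDPs (Chatterjee et al. 2025).

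**Future Work.** Our algorithm handles one reward threshold. We do not know whether E-Nash remains decidable with several at once, even for the constraint $\Pr(\varphi)=\theta$. Theorem 1 decides whether a given game has an equilibrium, but does not settle whether every game with almost-sure goals has one.
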